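# When Does the Logistic Group Lasso Invent Interactions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the predictors are independent, uniformly distributed factors, all main effects and interactions are orthogonal, and the noiseless least squares Group Lasso never selects a false term. We show that the logistic Group Lasso can, and we determine how much signal this takes. If the penalty of the true log-odds is below $\operatorname{arccosh}(1+2\cosh\beta_0)-|\beta_0|$, where $\beta_0$ is the intercept, the irrepresentable condition holds for any number of factors and levels and for interactions of any order. The bound is sharp for every $\beta_0$. Below it we obtain exact selection in high dimensions, provided that the effects are sufficiently far above the noise level. For additive models with two-level factors, the sharp bound valid for all intercepts is $\log 3$. In the other direction, we construct additive models with arbitrarily small effects in which every penalty well above the noise level either omits true factors or selects all interactions among a prescribed number of factors. We also find the sharp bound for case-control samples with uniformly distributed controls. The positive results rest on the fact that the Group Lasso penalty with its usual weights defines a Banach algebra norm.

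**Keywords:** Case-control sampling, Categorical data, Fourier algebra, Group variable selection, Irrepresentable condition, Non-collapsibility.

## 1 Introduction

The Group Lasso (Yuan and Lin, 2006) selects whole terms of a factorial model. For a binary response, Meier *et al.* (2008) study the estimator

$$\widehat\beta_\lambda=\arg\min_\beta\;-\ell(\beta)+\lambda\sum_g\sqrt{df_g}\,\|\beta_g\|_2 ,$$

where $\ell$ is the logistic log-likelihood and $\beta_g$ contains the $df_g$ orthonormalized coefficients of a main effect or an interaction. They also propose hybrid estimators, which refit the selected model or its hierarchical closure. On their splice site data the Group Lasso retains some very weak three-way interactions. This raises the question whether the method itself can produce such terms, in the absence of both noise and correlation.

To isolate the question we let the factors be independent and uniform. With squared error loss, the population Group Lasso is then groupwise soft thresholding and never creates a term. With logistic loss it can. Two binary factors with odds ratios above 3, no interaction and a sufficiently rare outcome already give an example. We call the false terms of the population solution *phantom terms*.

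Selection by the Lasso is governed by the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006), which Bach (2008) extended to groups. Results for likelihood methods assume a version of it for the Fisher information (Ravikumar *et al.*, 2010; Bach, 2010; van de Geer and Müller, 2012; Lee *et al.*, 2015), or assume small weighted correlations (Bunea, 2008). The same is true of the theory of Nardi and Rinaldo (2012) for log-linear models, whose groups are the ones used here. The Fisher information depends on the unknown parameter, so these results do not say which factorial models they cover. Closest to our question is the work of Bento and Montanari (2009). They show that $\ell_1$-penalized logistic regression recovers an Ising graph at weak coupling and can fail at strong coupling. There, the coupling also makes the predictors dependent.

We compute the worst-case irrepresentable constant as a function of the intercept and of the penalty of the true model, throughout the range in which it is below one. The result does not involve the number of factors, their numbers of levels or the order of the interactions. We are not aware of an earlier sharp threshold of this kind for factorial logistic models. We also identify a mechanism that creates phantom terms: when many weak effects are shrunk, the fitted log-odds acquire the interactions that the true model has on the probability scale.

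Section 2 contains the sharp threshold and a high-dimensional selection result. Section 3 treats additive models and the hybrid estimators. Section 4 deals with case-control sampling, and Section 5 is a discussion. The proofs are collected in the Appendix.

## 2 Logistic Group Lasso for Factorial Models

### 2.1 Model Setup

Let $x=(x_1,\dots,x_k)$ have independent components, with $x_j$ uniform on $q_j\ge2$ levels. The symbols $\mathbb E$ and $\|\cdot\|_2$ always refer to this uniform distribution.

A *term* is a set $g\subseteq\{1,\dots,k\}$. Let $H_g$ be the space of functions of $(x_j)_{j\in g}$ that have mean zero in each argument. Its dimension is $df_g=\prod_{j\in g}(q_j-1)$, and $H_\emptyset$ consists of the constants. Every function has an orthogonal decomposition $f=\sum_gf_g$ with $f_g\in H_g$. We write

$$\Omega(f)=\sum_{g\ne\emptyset}\sqrt{df_g}\,\|f_g\|_2,\qquad |f|_g=\frac{\|f_g\|_2}{\sqrt{df_g}} .$$

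Thus $\Omega$ is the Group Lasso penalty for sum contrasts, orthonormalized blockwise under the design distribution.

We observe $n$ independent copies of $(x,y)$, where

$$\mathbb P[y=1\mid x]=\pi^0(x)=\sigma\{\eta^0(x)\},\qquad\sigma(t)=1/(1+e^{-t}).$$

The true intercept is $\beta_0=\mathbb E\eta^0$, and the true active set is $\mathcal S=\{g\neq\emptyset:\eta^0_g\neq0\}$. Let $\mathcal M_{\mathcal S}$ be the sum of the $H_g$ over $g\in\mathcal S\cup\{\emptyset\}$. With $\tau=\lambda/n$, the estimator is

$$\widehat\eta_\tau=\arg\min_\eta\;\frac1n\sum_{i=1}^n\left[\log\{1+e^{\eta(x^{(i)})}\}-y^{(i)}\eta(x^{(i)})\right]+\tau\,\Omega(\eta).$$

All terms are candidates unless stated otherwise.

Replacing the average by its expectation gives the *population solution* $\eta_\tau$. It is the unique $\eta$ whose residual $r=\pi^0-\sigma(\eta)$ satisfies $r_\emptyset=0$ and, for $g\neq\emptyset$,

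$$r_g=\tau\sqrt{df_g}\,\frac{\eta_g}{\|\eta_g\|_2}\ \text{ if }\eta_g\ne0,\qquad |r|_g\le\tau\ \text{ if }\eta_g=0. \tag{2.1}$$

Put $w=\sigma'(\eta^0)$. Since $w>0$, there is exactly one function $h$ with

$$h/w\in\mathcal M_{\mathcal S},\qquad h_\emptyset=0,\qquad h_g=\sqrt{df_g}\,\frac{\eta^0_g}{\|\eta^0_g\|_2}\quad(g\in\mathcal S). \tag{2.2}$$

The *irrepresentable constant* is $\theta(\eta^0)=\max_{g\notin\mathcal S}|h|_g$. The next lemma states the known criterion in our notation.

**Lemma 2.1.** *Fix the factors and $\eta^0$.*

*(a) If $\theta(\eta^0)<1$, then $\eta_\tau$ has active set $\mathcal S$ for all small $\tau>0$. If $\theta(\eta^0)>1$, it has a term outside $\mathcal S$ for all small $\tau>0$.*

*(b) If $\tau\to0$ and $\sqrt n\,\tau\to\infty$, the same conclusions hold for $\widehat\eta_\tau$ with probability tending to one.*

*(c) We have $\sup_{\tau>0}\|\widehat\eta_\tau-\eta_\tau\|_2=O_P(n^{-1/2})$.*

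### 2.2 The Penalty as an Algebra Norm

Consider the pair of dual norms

$$\|f\|_A=|\mathbb Ef|+\Omega(f),\qquad\|h\|_*=\max_g|h|_g .$$

**Lemma 2.2.** *For all functions $f$, $\tilde f$ and $h$,*

$$\|f\tilde f\|_A\le\|f\|_A\|\tilde f\|_A,\qquad\|fh\|_*\le\|f\|_A\|h\|_*,\qquad\|f\|_\infty\le\|f\|_A,\qquad\|h\|_*\le\mathbb E|h| .$$

The weights $\sqrt{df_g}$ are usually motivated by counting parameters. They also make $\|\cdot\|_A$ the norm of the Fourier algebra (Eymard, 1964) of the group that permutes the levels of each factor. Lemma 2.2 is therefore classical in harmonic analysis, and we include a direct proof. Its use here is the following maximum principle.

**Lemma 2.3.** *Let $u$ be a function and $a>0$ a constant with $\|u-a\|_A\le\kappa a$, where $\kappa<1$. If $uh\in\mathcal M_{\mathcal S}$, then*

$$\max_{g\notin\mathcal S\cup\{\emptyset\}}|h|_g\le\kappa\max_{g\in\mathcal S\cup\{\emptyset\}}|h|_g .$$

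### 2.3 A Sharp Threshold

We apply Lemma 2.3 to the reciprocal variance $1/w=U(\eta^0)$, where $U(t)=2+2\cosh t$. This avoids inverting a block of the Fisher information. Define

$$\Theta(\beta_0,R)=\frac{U(|\beta_0|+R)}{U(\beta_0)}-1 .$$

**Theorem 2.1.** *Let $\beta_0\in\mathbb R$ and $R>0$.*

*(a) Suppose that $\Theta(\beta_0,R)<1$. Then $\theta(\eta^0)\le\Theta(\beta_0,R)$ for all $k$, all $q_1,\dots,q_k$ and all $\eta^0$ with intercept $\beta_0$ and $\Omega(\eta^0)\le R$.*

*(b) There is a sequence of hierarchical models with two-level factors, intercept $\beta_0$ and $\Omega(\eta^0)=R$ along which $\theta(\eta^0)\to\Theta(\beta_0,R)$.*

Solving $\Theta=1$ gives the critical value

$$R^*(\beta_0)=\operatorname{arccosh}(1+2\cosh\beta_0)-|\beta_0| .$$

Below $R^*$ no model has phantom terms at small penalties, and at every value above $R^*$ some model does. The threshold is the outward step on the logit scale that halves the Bernoulli variance. It decreases from $\operatorname{arccosh}3$ to $\log2$ as the classes become unbalanced; see Table 1.

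| $\sigma(\beta_0)$ | 0.5 | 0.25 | 0.1 | 0.01 | $\to0$ |
|---|---|---|---|---|---|
| $R^*(\beta_0)$ | 1.763 | 1.047 | 0.807 | 0.703 | 0.693 |

Table 1: Critical value of the penalty of the true log-odds.

### 2.4 Consistency

The same argument works for finite samples. We now allow any family $\mathcal G\supseteq\mathcal S$ of nonempty candidate terms, for instance all interactions up to order three. Put $p=\sum_{g\in\mathcal G}df_g$.

**Theorem 2.2.** *For $0<\delta<1$ and $D>0$ there are constants $c,C>0$, depending only on $\delta$ and $D$, with the following property. Suppose that $n\ge2$, $\mathcal S\ne\emptyset$, $|\beta_0|\le D$, $\Theta\{\beta_0,\Omega(\eta^0)\}\le1-\delta$ and*

$$C\sqrt{\frac{\log(np)}n}\le\tau\le c\min_{g\in\mathcal S}|\eta^0|_g .$$

*Then, with probability at least $1-1/n$, every minimizer $\widehat\eta_\tau$ has active set $\mathcal S$ and satisfies $\|\widehat\eta_\tau-\eta^0\|_*\le C\tau$.*

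**Remark 2.1.** *The group sizes need not be bounded, and $p$ may be much larger than $n$. Sparsity is implicit in the assumptions, because $\Omega(\eta^0)<2$ forces $\sum_{g\in\mathcal S}df_g\le2c/\tau$.*

## 3 Additive Models

### 3.1 Two-Level Factors

The extremal models of Theorem 2.1 contain many interactions. If the true model has none, more can be said. Let $x_j\in\{-1,1\}$ and

$$\eta^0=\beta_0+\sum_jb_jx_j,\qquad L=\Omega(\eta^0)=\sum_j|b_j|,\qquad b_{\max}=\max_j|b_j| .$$

**Theorem 3.1.** *Consider additive models with two-level factors.*

*(a) If $L\le\log3$, then $\theta(\eta^0)<1$, for every intercept and every number of factors. For each $L>\log3$ there is a model with two factors and $\theta(\eta^0)>1$.*

*(b) If $|\beta_0|\le D$ and $\sum_jb_j^2\le D^2$, then $\theta(\eta^0)\le C_D\,(b_{\max}+b_{\max}^2L)$, where $C_D$ depends only on $D$.*

Part (a) says that an additive model is safe if its odds vary by a factor of at most 9 over the design, and that 9 cannot be increased. Part (b) covers strong but diffuse signals. If all $k$ effects are of order $k^{-1/2}$ and the intercept is bounded, then $\theta=O(k^{-1/2})$, although $L$ grows like $\sqrt k$.

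So far the penalty has been small. The bounds that do not involve the intercept extend to the whole path, for additive and non-additive models.

**Proposition 3.1.** *In each of the following cases, $\eta_\tau$ has no term outside $\mathcal S$ for any $\tau>0$:*

1. *all factors have two levels, $\eta^0$ is additive and $\Omega(\eta^0)\le\log3$;*
2. *all factors have two levels and $\Omega(\eta^0)\le\log2$;*
3. *the numbers of levels are arbitrary and $\Omega(\eta^0)\le1/2$.*

The first two constants are sharp by Theorems 3.1(a) and 2.1(b). We do not know whether the third can be raised to $\log2$.

### 3.2 Many Weak Factors and the Hybrid Estimators

The term $b_{\max}^2L$ in Theorem 3.1(b) points to models with a few moderate effects and many weak ones. In this situation the population solution can be described explicitly, for any numbers of levels.

Fix a function $\eta^*$ of $m$ leading factors and put $\pi^*=\sigma(\eta^*)$. Add $K$ weak factors with a fixed number $q$ of levels. Let $\xi_j$ be the indicator of one level of the $j$th weak factor, standardized to mean zero and variance one. We take

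$$\eta^0=\eta^*+b\sum_{j=1}^K\xi_j,\qquad Kb\to\infty,\quad Kb^2\to0\quad(K\to\infty). \tag{3.1}$$

The weak factors together have vanishing variance but a large penalty.

**Theorem 3.2.** *Assume (3.1). For $\tau\ge b/2$, the function $\eta_\tau$ does not depend on the weak factors. For large $K$ and all $0<\tau\le b$,*

$$\eta_\tau=\eta^*-V_\tau\left\{\pi^*-\tfrac12+o(1)\right\}+b_\tau\sum_{j=1}^K\xi_j ,$$

*where $0\le b_\tau<b$ and $V_\tau=K(b^2-b_\tau^2)\ge Kb\,\tau$. The remainder $o(1)$ is a function of the leading factors that tends to zero uniformly in $\tau$.*

Here $V_\tau$ is the variance that shrinkage removes from the weak factors. Omitting independent covariates is known to distort a logistic model (Gail *et al.*, 1984), and shrinking them acts in the same way. The distortion exceeds the threshold $\tau$ by a factor of order $Kb$, so the penalty cannot suppress it. Hence every interaction of $\pi^*$ that is absent from $\eta^*$ is selected.

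**Corollary 3.1.** *Let $m\ge2$. The following holds for Lebesgue-almost every additive $\eta^*$, and hence for some with arbitrarily small effects. Fix a sufficiently large $K$ in (3.1), and let $n\to\infty$ and $\sqrt n\,\tau_n\to\infty$. With probability tending to one, for all $\tau\ge\tau_n$ simultaneously, $\widehat\eta_\tau$ either omits all $K$ weak factors or contains all $2^m-m-1$ interactions among the leading factors.*

The Group Lasso/Ridge and Group Lasso/MLE hybrids of Meier *et al.* (2008) refit the selected terms or their hierarchical closure. In the setting of Corollary 3.1 they therefore fit a wrong model, whatever the second-stage penalty. With two-level factors, Theorem 3.2 also shows that the term $b_{\max}^2L$ in Theorem 3.1(b) cannot be dropped.

## 4 Application to Case-Control Sampling

Meier *et al.* (2008) balance their splice site data before fitting. Changing the class ratio alters only the intercept of the true model (Prentice and Pyke, 1979; King and Zeng, 2001), and Bunea and Barbu (2009) prove selection consistency of the Lasso for such samples under coherence conditions. We show that the ratio can decide whether phantom terms occur.

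Suppose that $x$ is uniform among the controls ($y=0$), which idealizes background DNA. Let $\eta^0$ be the log-odds in the training distribution, and let there be $\nu$ controls per case, so that $\mathbb Ee^{\eta^0}=1/\nu$. We keep the penalty $\Omega$. The contrasts are thus orthonormal for the controls, rather than for the pooled sample. Define $\theta$ by (2.2) with $w=\sigma(\eta^0)$.

**Proposition 4.1.** *For this design, Lemma 2.1 holds unchanged, and Theorem 2.1 holds with*

$$\Theta(\beta_0,R)=\frac{e^R-1}{1+e^{\beta_0}} .$$

*The sharp threshold is $R^*(\beta_0)=\log(2+e^{\beta_0})$. In particular, every model with $\Omega(\eta^0)\le R$ has $\theta<1$ if $\nu\le e^{-2R}$.*

As an example, take two binary factors with odds ratio 4 each and no interaction. Then

$$\theta=\frac65\cdot\frac{625\,\nu}{256+625\,\nu}. \tag{4.1}$$

At the ratio $\nu\approx21.3$ of the original splice site training set, $\theta\approx1.18$ and the interaction is selected at small penalties. For a balanced sample, $\theta\approx0.85$ and it is not.

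## 5 Discussion

Orthogonality of a factorial design does not protect the logistic Group Lasso against false interactions. In the worst case, the deciding quantity is the penalty of the true log-odds, and we have found its critical value. Small individual effects give no protection, since many of them can have a large total penalty.

The phantom terms of Theorem 3.2 are small, and so resemble the three-way interactions reported for the splice site data. We have not reanalysed those data, in which the positions are dependent, and we do not claim that the reported terms are artefacts. In fixed dimension, thresholding or adaptive weights (Zou, 2006) remove phantom terms asymptotically, whereas a refit leaves them in the model.

Our lower bounds on the worst case use two-level factors. The threshold for hierarchical models whose factors all have more levels may be larger, and we leave it open.

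## A Appendix

Several proofs solve a restricted problem and then verify (2.1) for the remaining terms. This is the primal-dual witness method of Wainwright (2009).

For the sample problem, (2.1) holds with $r_g$ replaced by $r_g+e_g(\eta)$. Here $e_g(\eta)\in H_g$ is defined by

$$\mathbb E[e_g(\eta)\varphi]=(P_n-P)[\{y-\sigma(\eta)\}\varphi],\qquad\varphi\in H_g,$$

where $P$ is the law of $(x,y)$ and $P_n$ is the empirical law.

### A.1 Proof of Lemma 2.1

The pair $(x,y)$ takes finitely many values, each with positive probability. Hence $e_g(\eta)=O_P(n^{-1/2})$ uniformly in $\eta$. Comparison with $\eta=0$ shows that every minimizer, restricted to a subspace or not, has average loss at most $\log2$. With probability tending to one, the minimizers are therefore unique and lie in a fixed ball. The population loss is strongly convex on this ball. Subtracting the two optimality conditions and using monotonicity of the subdifferential of $\Omega$ gives (c). The same bound holds for the problems restricted to $\mathcal M_{\mathcal S}$.

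Let $\tilde\eta$ be the restricted population solution. Strong convexity gives $\tilde\eta-\eta^0=O(\tau)$, so all terms in $\mathcal S$ are active for small $\tau$. Moreover $r=w(\eta^0-\tilde\eta)+O(\tau^2)$. Comparing (2.1) on $\mathcal S\cup\{\emptyset\}$ with (2.2) yields $r/\tau\to h$. Thus, for small $\tau$, the function $\tilde\eta$ satisfies the remaining conditions in (2.1) if $\theta<1$ and violates one of them if $\theta>1$. In the latter case the full solution cannot lie in $\mathcal M_{\mathcal S}$. This proves (a). Part (b) follows in the same way, since all stochastic errors are $o_P(\tau)$. ∎

### A.2 Proofs of Lemmas 2.2 and 2.3

The projection $\Pi_g$ onto $H_g$ has the kernel $\Gamma_g(x,x')=\prod_{j\in g}\Gamma_j$, where $\Gamma_j=q_j1\{x_j=x_j'\}-1$. Since $\Gamma_g(x,x)=df_g$, we have $\|f_g\|_\infty\le\sqrt{df_g}\|f_g\|_2$. This gives the third inequality, and the fourth follows by duality.

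For the first inequality it suffices to take $f\in H_a$ and $\tilde f\in H_{a'}$ for two terms $a,a'$. From $\Gamma_j^2=(q_j-2)\Gamma_j+(q_j-1)$ we obtain

$$\Gamma_a\Gamma_{a'}=\sum_gN_g\Gamma_g\quad\text{with }N_g\ge0 .$$

Evaluating on the diagonal gives $\sum_gN_g\,df_g=df_a\,df_{a'}$.

Let $T$ be the linear map on $H_a\otimes H_{a'}$ that sends $f\otimes\tilde f$ to $f\tilde f$. Then $TT^*$ has kernel $\Gamma_a\Gamma_{a'}$, so $TT^*=\sum_gN_g\Pi_g$. By polar decomposition, $f\tilde f=(TT^*)^{1/2}\varphi$ for some $\varphi$ with $\|\varphi\|_2\le\|f\|_2\|\tilde f\|_2$. The Cauchy–Schwarz inequality now gives

$$\|f\tilde f\|_A=\sum_g\sqrt{N_g\,df_g}\,\|\varphi_g\|_2\le\sqrt{df_a\,df_{a'}}\,\|f\|_2\|\tilde f\|_2 .$$

The second inequality follows by duality.

For Lemma 2.3, let $g\notin\mathcal S\cup\{\emptyset\}$. Then $(uh)_g=0$, so $ah_g=-\{(u-a)h\}_g$ and $|h|_g\le\kappa\|h\|_*$. As $\kappa<1$, the maximum defining $\|h\|_*$ is attained in $\mathcal S\cup\{\emptyset\}$. ∎

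### A.3 Proof of Theorem 2.1

(a) Put $u=U(\eta^0)$. We have $\|\eta^0-\beta_0\|_A\le R$ and $|U^{(l)}(\beta_0)|=U^{(l)}(|\beta_0|)$ for all $l$. By Lemma 2.2,

$$\|u-U(\beta_0)\|_A\le\sum_{l\ge1}U^{(l)}(|\beta_0|)\frac{R^l}{l!}=\Theta(\beta_0,R)\,U(\beta_0). \tag{A.1}$$

Apply Lemma 2.3 to the function $h$ in (2.2).

(b) Since $\theta(-\eta^0)=\theta(\eta^0)$, we may assume that $\beta_0\ge0$. Let $x_j\in\{-1,1\}$, $\chi_g=\prod_{j\in g}x_j$ and $\bar g=\{1,\dots,k\}$. Take

$$\eta^0=\beta_0+\frac R{2^k-2}\sum_{g\ne\emptyset,\bar g}\chi_g .$$

This model is hierarchical and has $\Omega(\eta^0)=R$. For a number $t$ with $|t|=\theta$,

$$h=\sum_{g\ne\emptyset,\bar g}\chi_g+t\chi_{\bar g}=2^k1\{x=(1,\dots,1)\}-1+(t-1)\chi_{\bar g}.$$

The condition $\mathbb E[uh\chi_{\bar g}]=0$ becomes

$$U(\beta_0+R)-\mathbb E[u\chi_{\bar g}]+(t-1)\,\mathbb Eu=0 .$$

As $k\to\infty$, the function $\eta^0-\beta_0$ is bounded by $R$ and tends to zero in $L^2$. Hence $\mathbb Eu\to U(\beta_0)$ and $\mathbb E[u\chi_{\bar g}]\to0$, so $t\to-\Theta(\beta_0,R)$. ∎

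### A.4 Proof of Theorem 2.2

All constants depend only on $\delta$ and $D$. Put $s=\dim\mathcal M_{\mathcal S}$. Since $\Omega(\eta^0)<2$, we have $s\tau\le4c$.

*Step 1: the noise.* Let $\mathcal B=\{\eta\in\mathcal M_{\mathcal S}:\|\eta-\eta^0\|_A\le1\}$. Label the levels of each factor by a cyclic group. The complexification of each $H_g$ then has an orthonormal basis of $df_g$ characters $\chi$ of modulus one. On $\mathcal B$, the ratio $\|e_g(\eta)\|_2/\sqrt{df_g}$ is therefore at most the maximum over these characters of

$$Z_\chi=\sup_{\eta\in\mathcal B}\big|(P_n-P)[\{y-\sigma(\eta)\}\chi]\big| .$$

Each $\eta\in\mathcal B$ is a combination of at most $p+1$ characters, with coefficients of $\ell_1$-norm at most $\|\eta\|_A\le D+3$. Write $y-\sigma=(y-\frac12)-(\sigma-\frac12)$ and treat real and imaginary parts separately. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and Hoeffding's maximal inequality show that the mean of $Z_\chi$ is $O[\{\log(np)/n\}^{1/2}]$.

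One observation changes $Z_\chi$ by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989) and a union bound, for large $C$ we have, with probability at least $1-1/n$,

$$\|e_g(\eta)\|_2\le(\delta\tau/8)\sqrt{df_g}\qquad(\eta\in\mathcal B,\ g\in\mathcal G\cup\{\emptyset\}).$$

We work on this event.

*Step 2: localization.* Let $c_1=\sigma'(D+3)$ and $\varepsilon=3s\tau/c_1\le12c/c_1$. For small $c$ we have $\varepsilon\le1$. Take $d\in\mathcal M_{\mathcal S}$ with $\|d\|_A=\varepsilon$, so that $\|d\|_2^2\ge\varepsilon^2/s$. At $t=1$, both one-sided derivatives of the sample criterion along $t\mapsto\eta^0-td$ are at least

$$c_1\|d\|_2^2-2\tau\varepsilon\ge\tau\varepsilon>0 .$$

By convexity, minimizers over $\mathcal M_{\mathcal S}$ exist, and each has the form $\tilde\eta=\eta^0-d$ with $\|d\|_A\le\varepsilon$.

*Step 3: the remaining terms.* Put $r=\sigma(\eta^0)-\sigma(\tilde\eta)$. We have the exact identity

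$$d=\bar u\,r,\qquad\bar u=\{\cosh(\eta^0-d/2)+\cosh(d/2)\}\frac{d}{\sinh(d/2)} .$$

Expanding in powers of $d$ and using Lemma 2.2 gives $\|\bar u-U(\eta^0)\|_A=O(\varepsilon)$. For small $c$, (A.1) then yields $\|\bar u-U(\beta_0)\|_A\le(1-\delta/2)U(\beta_0)$.

The restricted optimality conditions give $|r|_g\le(1+\delta/8)\tau$ on $\mathcal S\cup\{\emptyset\}$. By Lemma 2.3, every $g\in\mathcal G\setminus\mathcal S$ satisfies

$$\frac{\|r_g+e_g(\tilde\eta)\|_2}{\sqrt{df_g}}\le(1-\delta/2)(1+\delta/8)\tau+\delta\tau/8<\tau .$$

So $\tilde\eta$ solves the full problem. All solutions have the same fitted values on the sample, and hence the same gradient. The strict inequality therefore forces all of them into $\mathcal M_{\mathcal S}$.

Finally, $\|d\|_*\le\|\bar u\|_A\|r\|_*\le4U(D)\tau$. For small $c$ this is less than $\min_{g\in\mathcal S}|\eta^0|_g$, so no true term is lost. ∎

### A.5 Proof of Theorem 3.1

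The function $h$ does not depend on factors with $b_j=0$. After deleting these and changing signs, we may assume that all $b_j>0$. Write $\hat f(g)=\mathbb E[f\chi_g]$. Then $\hat h(\emptyset)=0$, $\hat h(\{j\})=1$, and $uh$ is additive, where $u=U(\eta^0)$.

**Part (a).** It suffices to show that $|\hat h(g)|\le\kappa_g\|h\|_*$ with $\kappa_g<1$ whenever $|g|\ge2$. Relabel the factors so that $b_1$ and $b_2$ are the two smallest coefficients in $g$. Put

$$t=\beta_0+\sum_{j>2}b_jx_j,\qquad B=\sum_{j>2}b_j,\qquad t_j=\tanh b_j,\qquad\gamma=\frac1{\cosh b_1\cosh b_2}\ge\frac35 .$$

The addition formulas show that $u$ equals a positive function of $t$ multiplied by

$$1+\psi(t)(t_1x_1+t_2x_2)+\phi(t)\,t_1t_2x_1x_2,$$

where

$$\psi(t)=\frac{\sinh t}{\gamma+\cosh t},\qquad\phi(t)=\frac{\cosh t}{\gamma+\cosh t}.$$

The additive function $uh$ is orthogonal to $x_1x_2$ times any function of the other factors. Therefore

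$$\hat h(g)=-\mathbb E\big[h\chi_g\{\psi(t)(t_1x_1+t_2x_2)+\phi(t)\,t_1t_2x_1x_2\}\big]. \tag{A.2}$$

For a complex argument $z=\alpha+i\omega$ with $|\omega|\le1.2$,

$$|\gamma+\cosh z|^2-|\sinh z|^2=\gamma^2+2\gamma\cosh\alpha\cos\omega+\cos2\omega\ge0.36+1.2\cos1.2+\cos2.4>0 .$$

Hence $|\psi|\le1$ on this strip. Also $|\phi|\le1$ for $|\omega|\le1.5$, because $\operatorname{Re}\cosh z\ge0$ there.

If $\sum_la_l(z-\beta_0)^l$ is bounded by one on a disc of radius $\varrho$, Parseval's identity gives $\sum_l|a_l|^2\varrho^{2l}\le1$. We combine this with the Cauchy–Schwarz inequality, Lemma 2.2 and $\|t-\beta_0\|_A=B$. With $Q(B)=(1-B^2/1.44)^{1/2}$ we obtain

$$\|\psi(t)\|_A\le\frac1{Q(B)},\qquad\|\phi(t)\|_A\le\frac1{Q(B)},\qquad\|\phi(t)-\phi(\beta_0)\|_A\le\frac{2B}{3Q(B)} .$$

The function $Q$ is concave with $Q(0)=1$ and $Q(\log3)>0.4$. Thus $Q(B)\ge1-0.55B$ on $[0,\log3]$.

*Case $g=\{1,2\}$.* Since $\mathbb Eh=0$, we may replace $\phi(t)$ by $\phi(t)-\phi(\beta_0)$ in (A.2). Concavity of $\tanh$ gives

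$$t_1+t_2\le2\tanh\frac{\log3-B}2\le1-\frac{3B}4,$$

and so $t_1t_2\le1/4$. For $B>0$ we can take

$$\kappa_g=\frac{1-3B/4+B/6}{1-0.55B}<1 .$$

For $B=0$ we can take $\kappa_g=|\psi(\beta_0)|<1$.

*Case $|g|\ge3$.* Now $a=b_1+b_2\le\min(2B,\log3-B)\le\frac23\log3$. Hence

$$t_1+t_2+t_1t_2\le a+a^2/4\le1.19\min(2B,\log3-B).$$

The right-hand side is piecewise linear in $B$. At $B=0$, $\frac13\log3$ and $\log3$ it is at most $0$, $0.88$ and $0$, while $Q$ is at least $1$, $0.95$ and $0.4$. By concavity of $Q$ it is less than $Q(B)$ throughout. So $\kappa_g=(t_1+t_2+t_1t_2)/Q(B)<1$.

For sharpness, take $k=2$ and $b_1=b_2=L/2$. Then (A.2) gives $\theta=2\tanh(L/2)\,|\psi(\beta_0)|$. As $|\beta_0|\to\infty$ this tends to $2\tanh(L/2)$, which exceeds one if $L>\log3$.

**Part (b).** All constants depend only on $D$. Taking differences in up to three coordinates gives

$$|\hat w(g)|=O(b_{j_1}\cdots b_{j_l})\quad\text{for distinct }j_1,\dots,j_l\in g,\ l\le3 . \tag{A.3}$$

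Every additive $f$ satisfies $\mathbb Ef^4\le3(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $f^2\ge\mathbb Ef^2/2$ with probability at least $1/12$. By Chebyshev's inequality, $|\eta^0|>6D$ with probability at most $1/25$. Hence $\mathbb E[wf^2]\ge c\,\mathbb Ef^2$ for a constant $c>0$.

Write $h/w=a_0+\sum_ja_jx_j$ and $f=h/w-\sum_jx_j/\mathbb Ew$. By (A.3), the coefficient of $wf$ at $\emptyset$ is $O(L)$, and its coefficient at $\{j\}$ is $O(b_jL)$. Thus $c\|f\|_2^2\le\mathbb E[wf^2]=O(L)\|f\|_2$. It follows that

$$|a_0|+\sum_j|a_j|b_j=O(L).$$

The equation $\hat h(\{j\})=1$ and (A.3) then give $|a_j|=O(1+b_jL)$. For $|g|\ge2$,

$$\hat h(g)=a_0\hat w(g)+\sum_{j\notin g}a_j\hat w(g\cup\{j\})+\sum_{j\in g}a_j\hat w(g\setminus\{j\}).$$

The first two parts are $O(b_{\max}^2L)$. For $|g|\le3$, the last sum is $O\{b_{\max}(1+b_{\max}L)\}$. For $|g|\ge4$, let $j'$ be the cyclic successor of $j$ in $g$. The last sum is then at most a constant times

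$$b_{\max}^2\sum_{j\in g}(1+b_jL)\,b_{j'}\le b_{\max}^2L(1+D^2).\qquad∎$$

### A.6 Proof of Proposition 3.1

Let $\eta=\eta(\tau)$ be the population solution restricted to $\mathcal M_{\mathcal S}$, and let $r(\tau)$ be its residual. By strong convexity, both are Lipschitz in $\tau$, and $r(0)=0$. Since $\eta^0$ minimizes the loss, $\Omega(\eta)\le\Omega(\eta^0)$. It suffices to show that the derivative $h=\dot r$ satisfies $|h|_g<1$ for $g\notin\mathcal S$ and almost every $\tau$. Integration then gives (2.1).

Let $\mathcal A\subseteq\mathcal S$ be the active set of $\eta(\tau)$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, for almost every $\tau$,

$$U(\eta)h=-\dot\eta\in\mathcal M_{\mathcal A},\qquad h_\emptyset=0,\qquad h_g=z_g+\tau\dot z_g\quad(g\in\mathcal A),$$

where $z_g=\sqrt{df_g}\,\eta_g/\|\eta_g\|_2$.

For two-level factors, $\dot z_g=0$, so $h$ is the function (2.2) for the model $\eta$. Cases 1 and 2 now follow from Theorems 3.1(a) and 2.1(a), because $\Theta(\beta,R)<e^R-1$ for all $\beta$.

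In case 3, put $a=U(\mathbb E\eta)$, $v=U(\eta)-a$ and $M=\|h\|_*$. By (A.1), $\|v\|_A\le\kappa a$ with $\kappa=e^{1/2}-1<1/\sqrt2$. For $g\notin\mathcal A$ we have $|h|_g\le\kappa M$, as in Lemma 2.3.

For $g\in\mathcal A$, the function $\dot z_g$ is a positive multiple of the part of $\dot\eta_g$ orthogonal to $z_g$. Therefore

$$0\le\mathbb E[\dot z_g\dot\eta_g]=-a\tau\|\dot z_g\|_2^2-\mathbb E[\dot z_g(vh)_g].$$

This gives $\tau\|\dot z_g\|_2\le\kappa M\sqrt{df_g}$, and so $|h|_g^2\le1+\kappa^2M^2$. Hence $M^2\le1/(1-\kappa^2)$ and $\kappa M<1$. ∎

### A.7 Proofs of Theorem 3.2 and Corollary 3.1

Let $D_j$ subtract from a function its mean over the $j$th weak factor. If the term $g$ contains this factor, then $f_g=(D_jf)_g$. For any $\eta$ that depends only on the leading factors, Lemma 2.2 therefore gives

$$|\pi^0-\sigma(\eta)|_g\le\mathbb E|D_j\pi^0|\le\sqrt2\,b/4<b/2. \tag{A.4}$$

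This proves the claim for $\tau\ge b/2$.

Now let $0<\tau\le b$. All estimates below are uniform in $\tau$. Put $Z=\sum_j\xi_j$ and $w^*=\sigma'(\eta^*)$, and let $x^*$ denote the leading factors.

*Step 1: a restricted problem.* Let $A(x^*)+b_\tau Z$ minimize the population criterion among functions of this form, and let $r$ be its residual. Its penalty is at most $\Omega(\eta^0)$, so $|b_\tau|\le b+O(1/K)\le2b$. The optimality conditions give

$$\mathbb E[r\mid x^*]=O(\tau),\qquad\mathbb E[r\xi_1]=\tau\sqrt{q-1}\,\zeta, \tag{A.5}$$

where $|\zeta|\le1$, and $\zeta=\operatorname{sign}b_\tau$ if $b_\tau\ne0$.

Define

$$F(a,c)=\mathbb E\sigma(a+cZ),\qquad G(a,c)=\mathbb E[\sigma(a+cZ)\xi_1]=K^{-1}\mathbb E[\sigma(a+cZ)Z].$$

We have $\mathbb E|Z|^3=O(K^{3/2})$ and $b\sqrt K\to0$. Taylor expansion gives, uniformly in $a$ and $|c|\le2b$,

$$F=\sigma(a)+o(1),\qquad\partial_aF=\sigma'(a)+o(1),\qquad\partial_cF=Kc\{\sigma''(a)+o(1)\},$$

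$$\partial_aG=O(b),\qquad\partial_cG=\sigma'(a)+o(1).$$

*Step 2: its solution.* Put $\Delta=b-b_\tau$. The first relation in (A.5) reads

$$F(\eta^*,b)-F(A,b_\tau)=O(\tau). \tag{A.6}$$

It shows first that $A\to\eta^*$, and then that $\eta^*-A=O(Kb|\Delta|+\tau)$. Since $Kb^2\to0$,

$$\mathbb E[r\xi_1\mid x^*]=G(\eta^*,b)-G(A,b_\tau)=\{w^*+o(1)\}\Delta+o(\tau). \tag{A.7}$$

We compare the mean of (A.7) with (A.5). If $b_\tau<0$, then $\Delta>b\ge\tau$ and $\zeta=-1$, which is impossible. If $b_\tau>0$, then $\Delta=\{1+o(1)\}\tau\sqrt{q-1}/\mathbb Ew^*$, where $\mathbb Ew^*\le1/4$. If $b_\tau=0$, then $\Delta=b$ and $\zeta\le1$. In both possible cases,

$$\tau\le\Delta\le\{1+o(1)\}\,\tau\sqrt{q-1}/\mathbb Ew^* . \tag{A.8}$$

Thus $V_\tau\ge Kb\Delta\ge Kb\tau$, so that $\tau=o(V_\tau)$. Equation (A.6) becomes

$$\{w^*+o(1)\}(\eta^*-A)+\tfrac12V_\tau\,\sigma''(\eta^*)=o(V_\tau).$$

Since $\sigma''=\sigma'(1-2\sigma)$, this is the asserted expansion of $A$.

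*Step 3: the remaining terms.* By symmetry, $r$ is exchangeable in the weak factors, and it depends on them only through the two-valued $\xi_j$. For a term $g^*$ of the leading factors, the component of $r$ for $g^*$ together with the $j$th weak factor is therefore $\{\mathbb E[r\xi_1\mid x^*]\}_{g^*}\,\xi_j$.

If $g^*=\emptyset$, condition (2.1) is the second relation in (A.5). If $g^*\ne\emptyset$, Lemma 2.2 applied to $w^*-\min w^*$ gives $|w^*|_{g^*}\le\mathbb Ew^*-\min w^*$. By (A.7) and (A.8), the term then satisfies

$$|r|_g\le\tau\left\{1-\frac{\min w^*}{\mathbb Ew^*}+o(1)\right\}<\tau .$$

Finally, suppose that $g$ contains two weak factors, say the first two. Then $|r|_g\le\mathbb E|D_1D_2r|$. The function $D_1D_2\,\sigma(a+c\xi_1+c\xi_2)$ equals $c^2\xi_1\xi_2$ times the average of $\sigma''(a+cs_1+cs_2)$, where $s_1$ and $s_2$ range over the interval between the two values of $\xi_1$. Since $\sigma''$ and $\sigma'''$ are bounded,

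$$\mathbb E|D_1D_2r|=O\big(b\Delta+b^2\|\eta^*-A\|_\infty+b^2\sqrt K\,\Delta\big)=O(\tau)\,(b+Kb^3+b^2\sqrt K)=o(\tau).$$

All conditions in (2.1) hold, which proves Theorem 3.2.

*The corollary.* For each term $g$ of the leading factors, $\|\pi^*_g\|_2^2$ is a real analytic function of the parameters of an additive $\eta^*$. Along $\eta^*=\beta+\epsilon\sum_jf_j$ with $f_j\in H_{\{j\}}$ we have

$$\pi^*_g=\epsilon^{|g|}\sigma^{(|g|)}(\beta)\prod_{j\in g}f_j+O(\epsilon^{|g|+1}).$$

The analytic function is thus not identically zero, and its zero set is a null set.

Outside these null sets, and for large $K$, Theorem 3.2 gives $\|(\eta_\tau)_g\|_2\ge\tau$ for every interaction $g$ of the leading factors and all $\tau\le b$. By Lemma 2.1(c), with probability tending to one these terms are active in $\widehat\eta_\tau$ for all $\tau_n\le\tau\le b$. For $\tau\ge b$, (A.4) and the uniform bound $e_g=O_P(n^{-1/2})$ show that the sample solution restricted to the leading factors solves the full problem. ∎

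### A.8 Proof of Proposition 4.1

Let $\rho=\nu/(1+\nu)$. Relative to the uniform distribution, $x$ has density $\rho(1+e^{\eta^0})$. Hence (2.1) holds with $r=\rho(1+e^{\eta^0})\{\pi^0-\sigma(\eta)\}$. The linearization of this residual is $\rho\,\sigma(\eta^0)(\eta^0-\eta)$. The constant $\rho$ does not affect (2.2), and Section A.1 applies unchanged.

Now $1/w=U(\eta^0)$ with $U(t)=1+e^{-t}$. The Taylor bound (A.1) becomes

$$\|U(\eta^0)-U(\beta_0)\|_A\le e^{-\beta_0}(e^R-1),$$

and Lemma 2.3 gives the upper bound. For sharpness, use the models of Section A.3 with $R$ replaced by $-R$. They give $\theta\to U(\beta_0-R)/U(\beta_0)-1=\Theta(\beta_0,R)$.

Since $1/\nu=\mathbb Ee^{\eta^0}\le e^{\beta_0+R}$, the condition $\nu\le e^{-2R}$ implies $\beta_0\ge R$, and hence $\Theta<1$.

For $\eta^0=\beta_0+b(x_1+x_2)$ we have $e^{-\beta_0}=\nu\cosh^2b$. The equation $\mathbb E[U(\eta^0)hx_1x_2]=0$ gives

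$$\theta=2\tanh b\cdot\frac{\nu\cosh^4b}{1+\nu\cosh^4b}.$$

Setting $b=\log2$ yields (4.1). ∎
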